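\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dt}{dt}
\DeclareMathOperator{\cc}{cc}
\DeclareMathOperator{\IP}{IP}
\DeclareMathOperator{\Lose}{Lose}
\DeclareMathOperator{\New}{New}
\DeclareMathOperator{\stage}{stage}
\DeclareMathOperator{\slot}{slot}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\code}{code}
\newcommand{\true}{\mathbf{true}}
\newcommand{\false}{\mathbf{false}}
\newcommand{\lD}{\mathtt{D}}
\newcommand{\lT}{\mathtt{T}}
\newcommand{\lL}{\mathtt{L}}
\newcommand{\lR}{\mathtt{R}}
\newcommand{\lI}{\mathtt{I}}
\newcommand{\st}[1]{\mathit{#1}}

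\begin{document}

\title[Parity Acceptance on Finite Words]{Parity Acceptance Is Exponentially Succinct for Two-Way Alternating Automata on Finite Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two-way alternating automata are a standard intermediate step between temporal logics with past modalities and finite automata. Such an automaton can loop, so it needs an acceptance condition for infinite branches even when its input is finite. A B\"uchi condition suffices for Automata Linear Dynamic Logic on Finite Traces (ALDL$_f$), whereas nested fixpoints lead to a parity condition. For one-way alternating automata on infinite words, replacing a parity condition by a B\"uchi condition has at most quasi-polynomial cost.

Here we show that for two-way automata the cost is exponential, already on finite words over a five-letter alphabet. There is a constant $c$ such that, for all $d,k\geq1$ and $n\geq cd$, some automaton with at most $n$ states and priorities $0,\ldots,d$ has no equivalent with $k$ priorities and fewer than $(n/d)^{d/(40k)}/n^2$ states. With linearly many priorities, this gives a $2^{\Omega(n)}$ lower bound for B\"uchi automata. Moreover, linear temporal logic with past and fixpoints has formulas of length $O(n^2)$ whose alternation-free equivalents all have length $2^{\Omega(n)}$.
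\end{abstract}

\maketitle

\section{Introduction}

Many temporal logics on finite traces define exactly the regular languages. Expressiveness cannot tell these logics apart, so they are compared by succinctness and by the complexity of reasoning. Smith and Vardi \cite{SV25} introduced Automata Linear Dynamic Logic on Finite Traces (ALDL$_f$) to explore this trade-off. Their decision procedure translates a formula to a \emph{two-way alternating automaton on finite words} (2AFW) with linearly many states, and then to a nondeterministic finite automaton (NFA) of exponential size.

The 2AFW has an unusual feature. Its input is finite, yet it has a B\"uchi condition, because a branch that moves back and forth need not terminate. This raises a basic question: how much does the condition on infinite branches matter when the word is finite? The next condition to consider is the \emph{parity} condition, which is what one obtains from logics with alternating least and greatest fixpoints \cite{Var88,Var98}. If parity could be reduced cheaply to B\"uchi, then 2AFWs would serve all of these logics as well.

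There are reasons to expect a cheap reduction. On finite words, automata that reject all infinite branches can be complemented at polynomial cost \cite{Gef21}, so they are polynomially equivalent to automata that accept all infinite branches. On infinite words, the ideas behind the quasi-polynomial algorithms for parity games translate \emph{one-way} alternating parity automata to B\"uchi automata, and even to weak automata, with quasi-polynomially many states \cite{BL18,DJL19}. The translation of \cite{DJL19} is polynomial when the number of priorities is logarithmic.

The main contribution of this work is to show that no such translation exists for two-way automata. For $n$ at least a constant multiple of $d$, reducing an $n$-state automaton with priorities $0,\ldots,d$ to $k$ priorities can require
\[
(n/d)^{d/(40k)}\big/n^2
\]
states (Theorem~\ref{thm:main}). The alphabet is fixed, the transition function of the given automaton has total size $O(n)$, and the simulating automaton may use arbitrarily large transition formulas. For translations to B\"uchi automata, the lower bound is $n^{\Omega(\log n)}$ with logarithmically many priorities and $2^{\Omega(n)}$ with linearly many. For each fixed $d$ it is only polynomial, with a degree that grows linearly in $d$.

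We draw three consequences. The same bounds hold on infinite words. Fixpoint alternation cannot be removed from linear temporal logic with past, even on finite traces, without a blow-up from $O(n^2)$ to $2^{\Omega(n)}$. Finally, the translation from 2AFWs to NFAs has no converse: a language and its complement may both have NFAs with $2^{n^{O(1)}}$ states while every 2AFW for the language needs $2^{\Omega(n)}$ states.

The proof uses communication complexity. We cut the input into $m$ blocks and give them alternately to two parties. An automaton with few priorities yields a protocol whose cost is almost linear in $m$. An automaton with many priorities can reuse the same states for many different subproblems at the same place in the word. This lets it compute functions whose communication complexity is $m^{1+\Omega(1)}$, where $m$ is exponential in the number of priorities.

\subsection{Outline}

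Section~\ref{sec:prelim} defines games and states the results from complexity theory that we use. Section~\ref{sec:related} discusses related work. In Section~\ref{sec:automata}, we define the automata and state the main theorem. In Section~\ref{sec:protocol}, we turn automata with few priorities into efficient protocols. In Section~\ref{sec:games}, we construct games that compute a function with no efficient protocol, and in Section~\ref{sec:words} we construct a small automaton that plays these games. Section~\ref{sec:main} combines the two sides and proves the consequences.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary. We write $B^+(V)$ for the set of positive Boolean formulas over $V$, including $\true$ and $\false$. A set $S$ \emph{satisfies} such a formula if the formula holds when exactly the members of $S$ are true.

A \emph{game} has a set $V$ of vertices and, for each $v\in V$, a formula $\varphi_v\in B^+(V)$ and a \emph{priority} $p(v)\in\mathbb{N}$. Only finitely many priorities occur. The vertices that occur in $\varphi_v$ are the \emph{successors} of $v$. At $v$, the Protagonist offers a set of successors that satisfies $\varphi_v$, and the Antagonist moves to one of its members. When we describe an offer by a larger set, the vertices that are not successors are to be discarded. A player who cannot move loses. The Protagonist wins an infinite play iff the largest priority that occurs infinitely often is even. Strategies may depend on the history of the play.

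From each vertex, one of the players has a winning strategy \cite{EJ91}. The \emph{dual} game is obtained by dualizing every formula and adding $1$ to every priority, and it has the opposite winner at every vertex. A set satisfies the dual of $\varphi_v$ iff its complement does not satisfy $\varphi_v$.

For a Boolean function $f$, let $\dt(f)$ be the least depth of a decision tree for $f$. If the input of $f$ is divided between two parties, Alice and Bob, let $\cc(f)$ be its deterministic communication complexity. The composition $f\circ g$ applies $f$ to the values of $g$ on disjoint sets of variables. It is known that $\dt(f\circ g)=\dt(f)\dt(g)$; see \cite[Proposition~1]{KRS15}. We need two further results.

A \emph{literal} is a pair $\ell=(z,b)$, which asserts that the variable $z$ has the value $b\in\{0,1\}$. Its opposite is $\bar\ell=(z,1-b)$. A \emph{term} is a set of literals without opposite pairs, read as a conjunction.

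\begin{theorem}[{\cite{Sav02}; \cite[Proposition~9]{KRS15}}]\label{thm:partition}
For every $h$ there are a Boolean function $f$ on $4^h$ variables and a set of terms, each with at most $3^h$ literals, such that $\dt(f)=4^h$, every assignment satisfies exactly one of the terms, and that term determines the value of $f$.
\end{theorem}

Any two of these terms contain opposite literals, since otherwise some assignment would satisfy both.

Let $\IP_\beta$ be the inner product modulo $2$ of a $\beta$-bit string held by Alice and a $\beta$-bit string held by Bob. Its discrepancy is at most $2^{-\beta/2}$, so the following lifting theorem is a special case of \cite[Theorem~1.2]{CFKMP21}.

\begin{theorem}[\cite{CFKMP21}]\label{thm:lifting}
There are constants $c_1>0$ and $0<c_2\leq1$ such that, for every Boolean function $f$ on $K\geq2$ variables and every integer $\beta\geq c_1\log K$, we have $\cc(f\circ\IP_\beta)\geq c_2\dt(f)$.
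\end{theorem}

\section{Related Work}\label{sec:related}

Vardi introduced the temporal fixpoint calculus with past \cite{Var88} and later translated two-way alternating parity automata to one-way nondeterministic automata at exponential cost \cite{Var98}. On finite words, two-way alternating automata have mostly been studied with all infinite branches rejecting; Kapoutsis and Zakzok \cite{KZ21} survey the variants. Geffert \cite{Gef12} proved exponential gaps in the hierarchy that counts alternations between existential and universal states. Our lower bound places no limit on that kind of alternation.

For one-way alternating automata on infinite words, Kupferman and Vardi translated B\"uchi automata to weak automata with $O(n^2)$ states \cite{KV01}, and parity automata with $d$ priorities to weak automata with $n^{d+O(1)}$ states \cite{KV98}. Boker and Lehtinen \cite{BL18} made the second translation quasi-polynomial, and Daviaud, Jurdzi\'nski, and Lehtinen \cite{DJL19} improved it further. The best lower bound reported in \cite{DJL19} is $\Omega(n\log n)$. Over arbitrary transition systems, fixpoint alternation increases expressiveness \cite{Bra98}, but over words it does not. We know of no earlier superpolynomial lower bound for reducing the number of priorities of alternating automata on words.

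Theorem~\ref{thm:partition} comes from a function of Savick\'y \cite{Sav02}. Lifting theorems originate with Raz and McKenzie \cite{RM99}, and the idea of lifting a gap between decision trees and partitions is due to G\"o\"os, Pitassi, and Watson \cite{GPW18}. The algorithm of Section~\ref{sec:protocol} follows Zielonka's recursion on the largest priority \cite{Zie98}. It looks for small losing sets before large ones, an idea that is familiar from algorithms for parity and B\"uchi games \cite{JPZ08,CH14}. Our contributions are the analysis of this search on a line and the games of Section~\ref{sec:games}.

\section{Two-way Alternating Parity Automata on Finite Words (2APW)}\label{sec:automata}

We give the automata end markers, which can only make a lower bound stronger.

\begin{definition}
A \emph{two-way alternating parity automaton} (2APW) is a tuple $A=(Q,\Sigma,\delta,q_0,p)$. Here $Q$ is a finite set of states, $\Sigma$ is a finite alphabet, $q_0\in Q$ is the initial state, $p:Q\to\mathbb{N}$ assigns priorities, and
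\[
\delta:Q\times(\Sigma\cup\{\vdash,\dashv\})\to B^+(Q\times\{-1,0,1\})
\]
is a transition function that never moves left from $\vdash$ or right from $\dashv$.

The \emph{acceptance game} on a word $u$ has a vertex $(q,i)$ of priority $p(q)$ for each state $q$ and each position $i$ of ${\vdash}u{\dashv}$, where $\vdash$ is at position $0$. If $a$ is the symbol at $i$, the formula of $(q,i)$ is $\delta(q,a)$ with each $(q',e)$ replaced by $(q',i+e)$. The automaton \emph{accepts} $u$ if the Protagonist wins from $(q_0,1)$. Two automata are \emph{equivalent} if they accept the same words.
\end{definition}

A \emph{B\"uchi} automaton is a 2APW with priorities in $\{1,2\}$. Weak automata are a special case, and so are automata that reject all infinite branches. A 2AFW in the sense of \cite{SV25} is a B\"uchi automaton whose transitions on the markers are $\false$.

We can now state the main theorem.

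\begin{theorem}\label{thm:main}
There is a constant $c$ such that, for all $d\geq1$ and $n\geq cd$, there is a 2APW $A_{n,d}$ over a five-letter alphabet with the following properties.
\begin{enumerate}
\item It has at most $n$ states, priorities in $\{0,\ldots,d\}$, and transition formulas of total size $O(n)$.
\item For every $k\geq1$, every equivalent 2APW with at most $k$ distinct priorities has at least $(n/d)^{d/(40k)}/n^2$ states.
\end{enumerate}
\end{theorem}

\section{From 2APWs to Protocols}\label{sec:protocol}

In this section we show that an automaton with few priorities can be simulated with little communication per block. We first reduce each block to its boundary behavior, and then solve the resulting game.

\subsection{Line Games}

\begin{definition}
A \emph{line game} of length $m$ and width $w$ is a game whose vertices are partitioned into \emph{cells} $V_1,\ldots,V_m$, each of size at most $w$, such that every successor of a vertex lies in the same cell or in an adjacent one. For an interval $J$ of cells, $V_J$ denotes their union. A \emph{query} asks whether a given set of vertices satisfies $\varphi_v$, for a given vertex $v$.
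\end{definition}

\begin{lemma}\label{lem:blocks}
Let $B$ be a 2APW with $n'$ states and at most $k$ priorities, and let $u=u_1\cdots u_m$, where the blocks $u_j$ are nonempty. There is a line game of length $m$ and width $2n'k$, with at most $k$ priorities, that the Protagonist wins from a distinguished vertex iff $B$ accepts $u$. For fixed $B$ and $m$, only the formulas depend on $u$, and those of cell $j$ depend only on $u_j$.
\end{lemma}

\begin{proof}
Treat each marker as belonging to the block next to it. A \emph{passage} is a maximal part of a play that stays in one block. Cell $j$ consists of the tuples $(j,\epsilon,q,i)$, where $\epsilon$ selects the first or the last letter of $u_j$, $q$ is a state, and $i$ is a priority of $B$. The tuple has priority $i$. It is the \emph{outcome} of a passage if the largest priority in that passage is $i$ and the play then enters block $j$ at the end $\epsilon$ in state $q$.

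For $v=(j,\epsilon,q,i)$, let a set $S$ satisfy $\varphi_v$ iff the Protagonist, starting in state $q$ at the selected letter, can ensure that she either wins without leaving block $j$ or leaves it with an outcome in $S$. This condition is monotone in $S$, involves only the adjacent cells, and depends only on $u_j$. The distinguished vertex is $(1,\text{first},q_0,p(q_0))$.

Suppose the Protagonist wins the line game. In the acceptance game, she plays each passage with a strategy that witnesses her current offer, and treats the outcome as the Antagonist's reply. If there is a last passage, she wins it. Otherwise, the two plays have the same largest priority occurring infinitely often, and again she wins.

Conversely, fix a winning strategy in the acceptance game. In the line game, the Protagonist maintains a finite play that follows this strategy and ends in the state and position given by the current vertex. She offers the outcomes of all passages that continue this play according to the strategy. This set satisfies $\varphi_v$, because she wins every continuation that stays in the block. When the Antagonist picks an outcome, she appends a passage with that outcome. She can therefore always move, and infinite plays again have the same winner in both games.
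\end{proof}

\subsection{Solving Line Games}

The usual recursive algorithm may solve a subgame on the whole line in order to discover a single losing vertex. We instead search in windows of increasing size. A large window is examined again only if it touches a comparably long stretch of newly discovered losing vertices, and these vertices pay for the search.

\begin{theorem}\label{thm:solve}
Given the cells and priorities of a line game of length $m$ and width $w$ with at most $k$ priorities, the winner at every vertex can be found with at most $mw(17w\lambda)^k$ queries, where $\lambda=\lceil\log m\rceil+1$.
\end{theorem}

\begin{proof}
For disjoint sets $U,X\subseteq V$, consider the game that stops when it reaches a vertex outside $U$, with a win for the Protagonist iff that vertex is in $X$. Let $\Lose(U,X)$ be the set of vertices of $U$ from which she loses this game.

Put $\gamma_0=0$ and $\gamma_k=16w\lambda(w+\gamma_{k-1})$. We show by induction on $k$ that, if $U$ lies in an interval of $L\leq m$ cells and has at most $k$ priorities, then $\Lose(U,X)$ can be found with at most $L\gamma_k$ queries. This suffices, because $\gamma_k+w\leq17w\lambda(\gamma_{k-1}+w)$.

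An empty $U$ needs no queries, which covers $k=0$. Otherwise, by duality, we may assume that the largest priority in $U$ is even. Let $P$ be the set of vertices of $U$ with that priority.

\smallskip
\textbf{The basic step.} We maintain a set $Z\subseteq\Lose(U,X)$, which is initially empty. Put $Y=X\cup(U\setminus Z)$. For an interval $J$, put $U_J=(U\cap V_J)\setminus(P\cup Z)$ and
\[
\New_Z(J)=\{v\in(P\cap V_J)\setminus Z\mid Y\text{ does not satisfy }\varphi_v\}\ \cup\ \Lose(U_J,Y\setminus U_J).
\]
By induction, this set can be found with $|J|(w+\gamma_{k-1})$ queries. It depends only on the part of $Z$ in $J$ and in the cells adjacent to $J$. It has three further properties.

(a) $\New_Z(J)\subseteq\Lose(U,X)$. Indeed, from a vertex of $\New_Z(J)$, the Antagonist can ensure that he either wins outright or reaches a vertex outside $Y$. Such a vertex is in $Z$ or outside $U\cup X$.

(b) If $U\subseteq V_J$ and $\New_Z(J)=\emptyset$, then $Z=\Lose(U,X)$. To win from $U\setminus Z$, the Protagonist offers $Y$ at the vertices of $P$. On each entry to $U_J$, she follows a winning strategy for the game given by $(U_J,Y\setminus U_J)$. The play stays in $Y$, so she wins if it is finite. An infinite play either visits $P$ infinitely often or eventually follows one of these winning strategies.

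(c) Let $K$ be an interval, and suppose that $\New_Z(J)$ meets $V_K$ but not the cells adjacent to $K$. If $Z'$ agrees with $Z$ on $K$ and its adjacent cells, then $\New_{Z'}(J')\neq\emptyset$ for every interval $J'\supseteq K$.

To prove (c), take $v\in\New_Z(J)\cap V_K$. If $v\in P$, then clearly $v\in\New_{Z'}(J')$. Otherwise, consider the Antagonist's winning strategy from $v$ in the game given by $(U_J,Y\setminus U_J)$. Every vertex of $U_J$ that it visits is losing for the Protagonist, and so lies in $\New_Z(J)$. Hence the play stays in $U_J\cap V_K$ until it stops. If it stops at a vertex outside $U_J$, that vertex is outside $Y$ and lies in $K$ or an adjacent cell. The same strategy therefore shows that $v\in\New_{Z'}(J')$.

\smallskip
\textbf{The schedule.} Number the $L$ cells from $0$. For $0\leq j\leq\lceil\log L\rceil$, the \emph{windows of scale $j$} are the nonempty intervals $[a2^j,(a+2)2^j)\cap[0,L)$ with $a\in\mathbb{N}$. Every cell lies in at most two of them, and every interval of at most $2^j$ cells is contained in one of them.

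Initially all windows are marked. While there is a marked window, we \emph{examine} a marked window $J$ of least scale. That is, we compute $\New_Z(J)$, unmark $J$, add the new vertices to $Z$, and mark every window that contains or is adjacent to the cell of a new vertex.

Every unmarked window $J$ has $\New_Z(J)=\emptyset$. Windows are marked again only when $Z$ grows, so the procedure ends. One window contains all $L$ cells, so the result is correct by (a) and (b).

\smallskip
\textbf{The cost.} Fix a scale $j$. A \emph{period} lasts from the start of one examination at scale $j$ to the start of the next one, or to the end of the procedure. When a period starts, all windows of smaller scale are unmarked. Call a cell \emph{changed} if one of its vertices enters $Z$ during the period.

We claim that every maximal interval $K$ of changed cells has $|K|>2^{j-1}$. This is trivial for $j=0$. If $j\geq1$ and the claim fails, then $K$ lies in a window $J'$ of scale $j-1$. Let $Z'$ be the value of $Z$ at the start of the period, and consider the first examination in the period that finds a vertex of $V_K$. The cells adjacent to $K$ do not change during the period, so (c) applies and gives $\New_{Z'}(J')\neq\emptyset$. But $J'$ was unmarked at the start of the period, a contradiction.

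At most $|K|/2^j+3\leq7|K|/2^j$ windows of scale $j$ meet or are adjacent to $K$. Each of them goes from unmarked to marked at most once in the period. Over all periods, the sizes $|K|$ sum to at most $|U|\leq Lw$. So there are at most $7Lw/2^j$ repeated examinations at scale $j$, and their total length is at most $14Lw$. The first examinations have total length at most $2L$. There are at most $\lambda$ scales, so the number of queries is at most $16Lw\lambda(w+\gamma_{k-1})=L\gamma_k$.
\end{proof}

\begin{corollary}\label{cor:protocol}
Let $B$ be a 2APW with $n'$ states and at most $k$ priorities. If Alice and Bob hold alternate nonempty blocks of $u_1\cdots u_m$, they can decide whether $B$ accepts this word by exchanging at most $m(34n'k\lambda)^{k+1}$ bits, where $\lambda=\lceil\log m\rceil+1$.
\end{corollary}

\begin{proof}
Both parties run the algorithm of Theorem~\ref{thm:solve} on the game of Lemma~\ref{lem:blocks}, with $w=2n'k$. The holder of $u_j$ answers each query about cell $j$ with one bit.
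\end{proof}

\section{From Boolean Functions to Games}\label{sec:games}

We now construct the hard games. To evaluate a composition $g\circ g'$, one would normally use a separate subgame for each literal of $g$. We use far fewer subgames, which we call \emph{slots}. Every slot holds the subgames of \emph{all} literals, laid over the same vertices.

The difficulty is that a vertex no longer records which literal is being tested, so the Protagonist can switch between subgames during a test. To make this useless, each of her moves must allow the Antagonist to leave the slot and ask why the literal she used belongs there. We arrange the slots so that a true assertion can always be justified, while a false one leads to an infinite regress that the priorities detect.

\subsection{Definitions and Lemmas}

Fix $h,d\geq1$, and put
\[
M=4^h,\qquad r=\lfloor(4/3)^h\rfloor,\qquad t=4M.
\]
Let $f$ be the function of Theorem~\ref{thm:partition}, and let $g$ be the exclusive or of $r$ copies of $f$ on disjoint sets of variables. Then $g$ has $rM$ variables and $\dt(g)=rM$. For a literal $\ell$ of $g$, let $\stage(\ell)\in\{1,\ldots,r\}$ be the copy to which its variable belongs.

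A \emph{claim} is a tuple $H=(\tau_1,\ldots,\tau_r)$, where $\tau_j$ is one of the terms of Theorem~\ref{thm:partition} for the $j$th copy. We write $\ell\in H$ if $\ell$ is in some $\tau_j$. Every assignment satisfies exactly one claim $H$, which determines the value $\val(H)$ of $g$.

\begin{lemma}\label{lem:slots}
There are maps $\slot_H$ from the literals of $g$ to $\{1,\ldots,t\}$, one for each claim $H=(\tau_1,\ldots,\tau_r)$, such that the following hold for every $j$.
\begin{enumerate}[label=(S\arabic*)]
\item The restriction of $\slot_H$ to the literals of stage $j$ depends only on $\tau_1,\ldots,\tau_{j-1}$.
\item The map $\slot_H$ is injective on the set
\[
\{\ell\mid\stage(\ell)=j\}\ \cup\ \{\ell,\bar\ell\mid\ell\in\tau_1\cup\cdots\cup\tau_{j-1}\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We define $\slot_H$ stage by stage. The literals of $\tau_1,\ldots,\tau_{j-1}$ and their opposites occupy distinct slots by induction, and there are at most $2r3^h\leq2M$ of them. Assign the $2M$ literals of stage $j$, in a fixed order, to the first $2M$ of the other slots.
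\end{proof}

Now fix a claim $H^*$, which will be the true one. For $H\neq H^*$, let $\err(H)$ be the first stage at which $H$ and $H^*$ differ. The next lemma says that using a different literal in the slot of a refuted one commits the Protagonist to another false claim, whose first error comes no later.

\begin{lemma}\label{lem:switch}
Let $\bar\ell\in H^*$ and $j=\stage(\ell)$. Let $H'$ be a claim, and let $\ell'\in H'$ be a literal of stage $j'$ such that $\ell'\neq\ell$ and $\slot_{H'}(\ell')=\slot_{H^*}(\ell)$. Then $H'\neq H^*$ and $\err(H')\leq\min(j,j')$. Moreover, if $\err(H')=j$, then $j<j'$.
\end{lemma}

\begin{proof}
Let $s=\slot_{H^*}(\ell)$.

\textit{Case (1):} $j'<j$. Suppose that $H'$ and $H^*$ agree at all stages up to $j'$. Then $\ell'\in H^*$, and $\slot_{H^*}(\ell')=s$ by (S1). This contradicts (S2) for $H^*$ and $j$. So $\err(H')\leq j'<j$.

\textit{Case (2):} $j'=j$. Suppose that they agree at all stages before $j$. Then $\slot_{H^*}(\ell')=s$ by (S1), which again contradicts (S2) for $H^*$ and $j$. So $\err(H')<j$.

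\textit{Case (3):} $j'>j$. Suppose that they agree at all stages up to $j$. Then $\bar\ell\in H'$, and $\slot_{H'}(\ell)=s$ by (S1). This contradicts (S2) for $H'$ and $j'$. So $\err(H')\leq j<j'$.
\end{proof}

\subsection{Construction}

Let $\beta=\lceil c_1d\log(rM)\rceil$, and define two-party functions by $F_0=\IP_\beta$ and $F_i=g\circ F_{i-1}$. The $d$-fold composition of $g$ has $(rM)^d$ variables and needs a decision tree of depth $(rM)^d$. Theorem~\ref{thm:lifting} therefore gives
\begin{equation}\label{eq:hard}
\cc(F_d)\geq c_2(rM)^d.
\end{equation}

For $i\geq1$, an input $(x,y)$ of $F_i$ consists of one input $(x^z,y^z)$ of $F_{i-1}$ for each variable $z$ of $g$. We call a literal $(z,b)$ \emph{true} if $F_{i-1}(x^z,y^z)=b$.

\begin{definition}\label{def:games}
For $0\leq i\leq d$, an input $(x,y)$ of $F_i$, and $b\in\{0,1\}$, we define a game $G_i(x,y,b)$. Its vertex set $W_i$, its root $\rho_i$, and its priorities will depend only on $i$.

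\textbf{Base case:} $W_0$ consists of $\rho_0$ and the \emph{bit vertices} $o_{j,a}$ for $1\leq j\leq\beta$ and $a\in\{0,1\}$. All have priority $0$. The formula of $o_{j,a}$ is $\true$ if $x_j=a$ and $\false$ otherwise, and
\[
\varphi_{\rho_0}=\bigvee_{x':\,\IP_\beta(x',y)=b}\ \ \bigwedge_{j=1}^{\beta}o_{j,x'_j}.
\]

\textbf{Inductive step:} For a literal $\ell=(z,b')$, write $G^\ell$ for $G_{i-1}(x^z,y^z,b')$. The set $W_i$ consists of $\rho_i$ and, for each slot $s\in\{1,\ldots,t\}$, the following vertices:
\begin{itemize}
\item two \emph{entries} $\st{in}^0_s$ and $\st{in}^1_s$;
\item an \emph{exit} $\st{out}_{s,\ell}$ for each literal $\ell$ of $g$;
\item a copy $\{s\}\times W_{i-1}$ of $W_{i-1}$.
\end{itemize}
The copies keep their priorities. The root and the exits have priority $0$. The priority of $\st{in}^0_s$ is the even member of $\{i-1,i\}$, and that of $\st{in}^1_s$ is the odd member. Thus all priorities in $W_i$ are at most $i$.

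Let $\varphi^\ell_v[s]$ be the formula of $v$ in $G^\ell$, with each vertex $v'$ replaced by $(s,v')$. The formulas of $G_i(x,y,b)$ are
\begin{align*}
\varphi_{\rho_i}&=\bigvee_{H:\,\val(H)=b}\ \ \bigwedge_{\ell\in H}\st{in}^0_{\slot_H(\ell)},\\
\varphi_{\st{in}^0_s}=\varphi_{\st{in}^1_s}&=(s,\rho_{i-1}),\\
\varphi_{(s,v)}&=\bigvee_{\ell}\bigl(\st{out}_{s,\ell}\wedge\varphi^\ell_v[s]\bigr),\\
\varphi_{\st{out}_{s,\ell}}&=\bigvee_{\substack{H:\ \ell\in H\\ \slot_H(\ell)=s}}
\Biggl(\ \bigwedge_{\substack{\ell'\in H\\ \stage(\ell')=\stage(\ell)}}\!\!\st{in}^0_{\slot_H(\ell')}
\ \wedge\!\!\bigwedge_{\substack{\ell'\in H\\ \stage(\ell')<\stage(\ell)}}\!\!\st{in}^1_{\slot_H(\ell')}\Biggr).
\end{align*}
Empty disjunctions are $\false$, and empty conjunctions are $\true$.
\end{definition}

At the root and at an exit, we say that the Protagonist \emph{claims} $H$ if her offer satisfies the disjunct for $H$. If it satisfies several disjuncts, we fix one of them.

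\subsection{Correctness of the Construction}

\begin{theorem}\label{thm:correct}
The Protagonist wins $G_i(x,y,b)$ from $\rho_i$ iff $F_i(x,y)=b$.
\end{theorem}

\begin{proof}
We use induction on $i$. For $i=0$, she wins iff the disjunct for $x'=x$ is present, that is, iff $\IP_\beta(x,y)=b$.

Let $i\geq1$, and let $H^*$ be the unique claim whose literals are all true. By induction and determinacy, the Protagonist wins $G^\ell$ if $\ell$ is true, and the Antagonist wins it otherwise. Below, entries and exits are those added in step $i$. An entry has priority at least $i-1$, and every other vertex has priority at most $i-1$. So if a play visits entries infinitely often, and all but finitely many of these visits have superscript $a$, then the largest priority occurring infinitely often has the parity of $a$.

\smallskip
$(\leftarrow)$ Suppose that $\val(H^*)=b$. The Protagonist always offers exactly the conjunction for $H^*$. The Antagonist then picks the entry that belongs to some $\ell\in H^*$, and the play enters the copy $s=\slot_{H^*}(\ell)$. There she starts a winning strategy for $G^\ell$, and adds $\st{out}_{s,\ell}$ to each of its offers. If the Antagonist takes this exit, she can claim $H^*$ again. So she can always move.

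If the play eventually stays in one copy, it follows her winning strategy there. Otherwise, the stages of the literals picked by the Antagonist never increase, and they decrease at each entry with superscript $1$. So only finitely many entries have superscript $1$, and she wins.

\smallskip
$(\rightarrow)$ Suppose that $\val(H^*)\neq b$. We give a winning strategy for the Antagonist. It maintains the following invariant: whenever the Protagonist claims $H$, we have $H\neq H^*$, and her offer contains an entry for each literal of $H$ of stage $\err(H)$. This holds at the root, where $\val(H)=b$.

Let $j=\err(H)$. The $j$th terms of $H$ and $H^*$ differ, so some literal $\ell\in H$ of stage $j$ has $\bar\ell\in H^*$. This literal is false. The Antagonist picks its entry, which leads to the copy $s=\slot_H(\ell)$. By (S1), we also have $s=\slot_{H^*}(\ell)$.

In this copy he starts a winning strategy for $G^\ell$. If the offer at a vertex $(s,v)$ contains an exit $\st{out}_{s,\ell'}$ with $\ell'\neq\ell$, he takes that exit. Otherwise the offer satisfies $\varphi^\ell_v[s]$, and he replies according to his strategy. So he wins unless the play reaches such an exit.

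At $\st{out}_{s,\ell'}$, the Protagonist either loses at once or claims some $H'$ with $\ell'\in H'$ and $\slot_{H'}(\ell')=s$. By Lemma~\ref{lem:switch}, we have $H'\neq H^*$ and $\err(H')\leq\stage(\ell')$, which restores the invariant. The lemma also gives $\err(H')\leq j$. If $\err(H')=j$, then $\err(H')<\stage(\ell')$, so the next entry that he picks has superscript $1$.

In a play with infinitely many claims, the value of $\err$ is therefore eventually constant. From then on every entry has superscript $1$, and the Antagonist wins.
\end{proof}

\section{From Games to 2APWs}\label{sec:words}

The set $W_d$ has more than $t^d$ vertices, so a small automaton cannot store a vertex in its state. Instead, we write the game as a word in which different copies reuse the same names.

\subsection{Construction}

List $W_0$ with $\rho_0$ first. List $W_i$ with $\rho_i$ first, followed by one segment for each slot $s$. The segment contains the two entries of $s$, then its exits, and then its copy of $W_{i-1}$.

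Each vertex of $W_0$ is its own \emph{name}, and copies keep their names. In step $i$, we give $\rho_i$ the name $i$, the entry $\st{in}^a_s$ the name $(i,s,a)$, and the exit $\st{out}_{s,\ell}$ the name $(i,\ell)$. Since $rM\leq(16/3)^h$ and $\beta=O(dh)$, the number of names is
\begin{equation}\label{eq:names}
N=1+2\beta+d(1+2t+2rM)=O(d\,6^h).
\end{equation}
We identify the names with $1,\ldots,N$. All vertices with the name $q$ have the same priority, which we denote by $p(q)$.

\begin{lemma}\label{lem:names}
If $v'$ is a successor of $v$ in $G_i(x,y,b)$, then $v'\neq v$, and $v'$ is the only vertex with its name in the part of the list between $v$ and $v'$, both included.
\end{lemma}

\begin{proof}
The names in $W_0$ are distinct. For $i\geq1$, successors within a copy are covered by induction. The name of a new entry occurs only once in $W_i$. The name of a new exit occurs only once in its segment, and the exit is a successor only of vertices in that segment. Finally, only new entries and exits lie between $\st{in}^a_s$ and $(s,\rho_{i-1})$.
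\end{proof}

Let $\Sigma=\{\lD,\lT,\lL,\lR,\lI\}$, and put each formula of $G_d(x,y,1)$ in disjunctive normal form by a fixed procedure. The \emph{record} of a vertex $v$ with name $q$ starts with $\lD\lI^q$. For each conjunction of $\varphi_v$, it continues with the letter $\lT$ and one reference for each member of that conjunction. A reference to a vertex with name $q'$ is $\lL\lI^{q'}$ if that vertex precedes $v$ in the list, and $\lR\lI^{q'}$ otherwise. The word $\code(x,y)$ consists of all records in order, followed by a final $\lD$.

By induction on Definition~\ref{def:games}, the formulas of the copies of bit vertices depend only on $x$, and all other formulas depend only on $y$. The copies of bit vertices form $t^d$ intervals in the list, and the list ends with one of them. This gives the following.

\begin{lemma}\label{lem:alternate}
The word $\code(x,y)$ consists of $m=2t^d$ nonempty blocks that depend alternately only on $y$ and only on $x$.
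\end{lemma}

We now define a 2APW $A$ that plays the encoded game. For $0\leq q\leq N$, it has states $\st{eq}_q$ and $\st{ne}_q$. They test whether the run of letters $\lI$ starting at the current position has length exactly $q$, or a different length, respectively. They do so deterministically, by counting down while moving right.

The other states are $\st{some}$, $\st{all}$, and $\st{seek}_{q,e}$ for each name $q$ and each direction $e\in\{-1,1\}$. Their transitions are
\begin{align*}
\delta(\st{seek}_{q,e},a)&=\begin{cases}
\bigl((\st{eq}_q,1)\wedge(\st{some},1)\bigr)\vee\bigl((\st{ne}_q,1)\wedge(\st{seek}_{q,e},e)\bigr),&\text{if }a=\lD,\\
(\st{seek}_{q,e},e),&\text{otherwise,}
\end{cases}\\
\delta(\st{some},a)&=\begin{cases}
\false,&\text{if }a=\lD,\\
(\st{all},1)\vee(\st{some},1),&\text{if }a=\lT,\\
(\st{some},1),&\text{otherwise,}
\end{cases}\\
\delta(\st{all},a)&=\begin{cases}
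\true,&\text{if }a\in\{\lD,\lT\},\\
(\st{all},1),&\text{if }a=\lI,\\
(\st{all},1)\wedge\bigvee_q\bigl((\st{eq}_q,1)\wedge(\st{seek}_{q,-1},0)\bigr),&\text{if }a=\lL,\\
(\st{all},1)\wedge\bigvee_q\bigl((\st{eq}_q,1)\wedge(\st{seek}_{q,1},0)\bigr),&\text{if }a=\lR,
\end{cases}
\end{align*}
for $a\in\Sigma$. All transitions on the markers are $\false$. The state $\st{seek}_{q,e}$ has priority $p(q)$, and the other states have priority $0$. The initial state is $\st{seek}_{q,1}$, where $q$ is the name of $\rho_d$. Thus $A$ has $4N+4$ states, and its transition formulas have total size $O(N)$.

\subsection{Example}

Suppose that three vertices $v_1,v_2,v_3$ have the names $1,2,3$ and the formulas $v_2\wedge v_3$, $v_1\vee v_3$, and $\true$. Written in the format above, this game is
\[
\mathtt{DI\;T\;RII\;RIII}\qquad\mathtt{DII\;T\;LI\;T\;RIII}\qquad\mathtt{DIII\;T}\qquad\mathtt{D}.
\]
In the second record, the state $\st{some}$ lets the Protagonist choose one of the two letters $\lT$. If she chooses the first, then $\st{all}$ lets the Antagonist follow the reference $\lL\lI$, and $\st{seek}_{1,-1}$ returns to the first record.

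\subsection{Correctness of the Construction}

\begin{lemma}\label{lem:automaton}
The automaton $A$ accepts $\code(x,y)$ iff $F_d(x,y)=1$.
\end{lemma}

\begin{proof}
The tests $\st{eq}_q$ and $\st{ne}_q$ terminate. So the Protagonist loses if she offers a false test, and the Antagonist loses if he picks a true one. We may assume that neither happens, and that the Protagonist offers only minimal sets.

A reference then leads to the nearest record with the given name in the given direction. By Lemma~\ref{lem:names}, this is the record of the intended successor. In the record of $v$, the Protagonist selects a conjunction of $\varphi_v$, and she loses if she selects none. The Antagonist then selects a member of it, and he loses if he selects none. This is one round of $G_d(x,y,1)$, since a set satisfies $\varphi_v$ iff it contains one of these conjunctions.

Each round takes finitely many steps, and its largest priority is that of the selected successor. So the two games have the same winner, and Theorem~\ref{thm:correct} applies.
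\end{proof}

\section{Main Proofs}\label{sec:main}

We have a function with communication complexity of order at least $(rM)^d$, and a small automaton that computes it on only $2(4M)^d$ blocks. It remains to compare these numbers.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:names}, there is a constant $c_3\geq1$ such that $A$ has at most $c_3d\,6^h$ states. Choose the largest $h$ with $c_3d\,6^h\leq n$, and let $A_{n,d}$ be the resulting automaton. It has property (1).

Put $c_4=204/c_2$. By taking $c$ large enough, we ensure that $h$ is large enough for the inequalities
\[
h\geq4,\qquad r/4\geq2^{h/5},\qquad c_4h\leq6^h\leq n/d\leq16^h.
\]
Here we use $4/3>2^{1/5}$ and $n/d<6c_3\cdot6^h$.

Let $B$ be a 2APW with $n'$ states and at most $k$ priorities that agrees with $A_{n,d}$ on all words $\code(x,y)$. By Lemmas~\ref{lem:alternate} and~\ref{lem:automaton}, Corollary~\ref{cor:protocol} gives a protocol for $F_d$, with $m=2(4M)^d$ and $\lambda=d(2h+2)+2\leq3dh$. Together with \eqref{eq:hard}, this yields
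\[
c_2(rM)^d\ \leq\ 2(4M)^d\,(102\,n'kdh)^{k+1}.
\]
Hence $(102\,n'kdh)^{k+1}\geq(c_2/2)\,2^{hd/5}$. Since $k+1\leq2k$ and $c_2\leq1$, we obtain
\[
n'\ \geq\ \frac{2^{hd/(10k)}}{c_4kdh}\ \geq\ \frac{(n/d)^{d/(40k)}}{kn}.
\]
This proves (2) for $k\leq n$. For $k>n$, the bound in (2) is less than $1$.
\end{proof}

Note that the proof only requires $B$ to be correct on the words $\code(x,y)$. From now on we assume that $c\geq2$, and for $n\geq c$ we write $A_n$ for $A_{n,\lfloor n/c\rfloor}$.

\begin{corollary}\label{cor:exp}
There is an $\varepsilon>0$ such that, for all $n\geq c$, every 2APW with at most $k$ priorities that is equivalent to $A_n$ has at least $2^{\varepsilon n/k}/n^2$ states. In particular, every equivalent B\"uchi automaton has $2^{\Omega(n)}$ states, and $k=o(n/\log n)$ priorities require superpolynomially many states. Moreover, every B\"uchi automaton equivalent to $A_{n,\lceil\log n\rceil}$ has $n^{\Omega(\log n)}$ states.
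\end{corollary}

\begin{proof}
For $d=\lfloor n/c\rfloor$, we have $n/d\geq2$ and $d\geq n/(2c)$. So Theorem~\ref{thm:main} gives the first bound with $\varepsilon=1/(80c)$. For the last statement, take $d=\lceil\log n\rceil$ and $k=2$, with $n$ large.
\end{proof}

\begin{corollary}\label{cor:infinite}
Theorem~\ref{thm:main} and Corollary~\ref{cor:exp} also hold for two-way alternating automata on infinite words.
\end{corollary}

\begin{proof}
Use the words $\code(x,y)\lD^\omega$. Lemma~\ref{lem:automaton} is unaffected. The proof of Lemma~\ref{lem:blocks} applies when the last block is infinite, if we omit the vertices for the last letter of that block.
\end{proof}

Vardi \cite{Var98} translates a two-way alternating parity automaton with $n$ states to a one-way nondeterministic automaton with $2^{n^{O(1)}}$ states. The result is stated for infinite trees. It gives an NFA for finite words if we treat a word as a unary tree, pad it after the right marker, and make a state final when it accepts the marker followed by the padding. So the bound $2^{\Omega(n)}$ is optimal up to a polynomial in the exponent. Applying the translation to $A_n$ and to its dual gives the following.

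\begin{corollary}
There are languages $L_n$ over a five-letter alphabet such that both $L_n$ and its complement have NFAs with $2^{n^{O(1)}}$ states, while every two-way alternating B\"uchi automaton for $L_n$, and hence every 2AFW for $L_n$, has $2^{\Omega(n)}$ states.
\end{corollary}

Finally, we return to logic. The temporal fixpoint calculus $\mu$TL \cite{Var88} has Boolean connectives, the operators $\mathsf{X}$ (next) and $\mathsf{Y}$ (previous), and least and greatest fixpoints. The operators $\mathsf{U}$ (until) and $\mathsf{S}$ (since) abbreviate least fixpoints. We interpret $\mu$TL on finite traces, and regard the letters of $\Sigma$ as five propositional interpretations.

By the standard translation \cite{Var98,Wil01}, a $\mu$TL formula of length $L$ and alternation depth $j\geq1$ has an equivalent 2APW with $O(L)$ states and $O(j)$ priorities. The alternation-free formulas are those of depth at most $1$. Similarly, the construction of \cite[Section~6]{SV25} turns an ALDL$_f$ formula into a B\"uchi automaton with linearly many states; on the markers, we let its box states accept and its diamond states reject.

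\begin{corollary}\label{cor:logic}
There are an $\varepsilon'>0$ and $\mu$TL formulas $\Phi_n$ of length $O(n^2)$ such that every $\mu$TL formula of alternation depth at most $j$, where $j\geq1$, that is equivalent to $\Phi_n$ on finite traces has length $\Omega(2^{\varepsilon'n/j}/n^2)$. Every equivalent alternation-free formula, and every equivalent ALDL$_f$ formula, has size $2^{\Omega(n)}$.
\end{corollary}

\begin{proof}
Use the parameters of $A_n$, so that $N\leq n$. For each name $q$, let $\st{name}_q$ be a formula of length $O(q)$ that says that the current position is followed by a run of exactly $q$ letters $\lI$. Put $\st{rec}_q=\lD\wedge\st{name}_q$. With fixpoint variables $Z_0,\ldots,Z_d$, define
\begin{align*}
\st{right}_q&=\neg\st{rec}_q\ \mathsf{U}\ (\st{rec}_q\wedge Z_{p(q)}),\qquad
\st{left}_q=\neg\st{rec}_q\ \mathsf{S}\ (\st{rec}_q\wedge Z_{p(q)}),\\
\st{jump}&=\bigvee_q\Bigl(\st{name}_q\wedge\bigl((\lR\wedge\st{right}_q)\vee(\lL\wedge\st{left}_q)\bigr)\Bigr),\\
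\Psi&=\mathsf{X}\Bigl(\neg\lD\ \mathsf{U}\ \bigl(\lT\wedge\mathsf{X}((\lI\vee\st{jump})\ \mathsf{U}\ (\lD\vee\lT))\bigr)\Bigr).
\end{align*}
Let $\Phi_n=\sigma_dZ_d\cdots\sigma_0Z_0.\Psi$, where $\sigma_i$ is $\nu$ for even $i$ and $\mu$ for odd $i$. Its length is $O(n^2)$.

On $\code(x,y)$, identify each vertex with the first position of its record. By Lemma~\ref{lem:names}, the formula $\Psi$ holds at $v$ iff the set $\{v'\mid v'\in Z_{p(v')}\}$ satisfies $\varphi_v$. So, on these positions, $\Phi_n$ is the usual fixpoint expression for the winning region of a parity game \cite{EJ91}. By Theorem~\ref{thm:correct}, it holds at the first position iff $F_d(x,y)=1$.

The automaton for any equivalent formula therefore agrees with $A_n$ on all words $\code(x,y)$. The bound of Corollary~\ref{cor:exp} applies to it, with $k=O(j)$ for $\mu$TL and $k=2$ for ALDL$_f$.
\end{proof}

\section{Conclusion}

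On finite words, the acceptance condition of a two-way alternating automaton concerns only its loops, yet it can affect the number of states exponentially. The quasi-polynomial translations from parity to B\"uchi and weak automata thus depend on the head moving in one direction. The B\"uchi condition that suffices for ALDL$_f$ cannot handle past modalities combined with arbitrary fixpoints at polynomial cost.

Our exponential bound uses linearly many priorities. For a fixed number $d$ of priorities, we have shown that any polynomial translation to B\"uchi automata must have degree $\Omega(d)$, but we have not shown that such a translation exists. We also leave open whether the B\"uchi condition of a 2AFW can itself be removed at polynomial cost.

\end{document}
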